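# The optimal size of a randomized linear approximation of the second-order cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

The polyhedral approximation of the second-order cone $\mathbb L^n$ due to Ben-Tal and Nemirovski [BTN01] and improved by Glineur [Gli00] is accurate at every point. We ask how many inequalities are needed if the approximation is drawn at random, independently of the problem, and only has to have accuracy $\epsilon$ on any given $q$-dimensional subspace with probability $1-p$. For $n\ge2$, $1\le q\le n$, $\epsilon\le\frac12$ and $p\le\frac1{10}$, we show that the answer is, up to absolute constant factors,
$$n\log\Big(1+\frac{\min\{n,\;q+\log(1/p)\}}{n\epsilon^2}\Big).$$
The lower bound holds for all polyhedral cones, with any number of auxiliary variables. The upper bound comes from Glineur's cone, composed with a random linear map.

We also consider optimal values of least squares problems. We determine the optimal size at high accuracy when the dimension of the feasible set is prescribed. When it is not, order $n\log\frac1\epsilon$ inequalities remain necessary for small $\epsilon$.

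**Keywords.** second-order cone optimization, linear approximation, extended formulation, subspace embedding, concentration of measure.

## 1 Introduction

A second-order cone constraint can be replaced, up to a small error, by a short system of linear inequalities in additional variables. The objects involved are the following.

**Definition 1.1.** *For $n\ge2$ and $\epsilon>0$, let*
$$\mathbb L^n=\{(r,x)\in\mathbb R\times\mathbb R^n\mid \|x\|\le r\},\qquad \mathbb L^n_\epsilon=\{(r,x)\mid \|x\|\le(1+\epsilon)r\}.$$
*A polyhedral cone $S\subseteq\mathbb R\times\mathbb R^n$ has size at most $N$ if it is the projection of a cone defined by $N$ linear inequalities and any number of linear equalities. It is accurate on a subspace $E\subseteq\mathbb R^n$ if*
$$\mathbb L^n\cap(\mathbb R\times E)\subseteq S\cap(\mathbb R\times E)\subseteq\mathbb L^n_\epsilon .$$

Ben-Tal and Nemirovski [BTN01] proved that the smallest cone accurate on all of $\mathbb R^n$ has size $\Theta(n\log\frac1\epsilon)$. Glineur [Gli00] reduced their construction, gave explicit accuracies for the $n-1$ small cones from which it is built, and tested it numerically. His error bound covers the case where all the small cones commit their largest error at once, and on several of his test problems the observed error is well below the target.

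This raises a natural question. A given problem sees only part of the cone: a constraint $\|Ay-b\|\le r$ with $y\in\mathbb R^{q-1}$ involves a subspace of dimension at most $q$. How small can an approximation be if it only has to be accurate, with high probability, for the problem to which it is applied?

**Definition 1.2.** *A $(q,\epsilon,p)$-approximation of $\mathbb L^n$ is a random polyhedral cone which, for every fixed $q$-dimensional subspace $E$, is accurate on $E$ with probability at least $1-p$. We write $N(n,q,\epsilon,p)$ for the least $N$ such that there is one whose realizations all have size at most $N$.*

Unless stated otherwise, we assume $1\le q\le n$, $0<\epsilon\le\frac12$ and $0<p\le\frac1{10}$, and we put
$$\ell=\min\{n,\;q+\log(1/p)\},\qquad t=\ell/\epsilon^2 . \tag{1.1}$$
Our main result, Theorem 2.4, is that
$$N(n,q,\epsilon,p)=\Theta\big(n\log(1+t/n)\big)$$
with absolute constants. The case $q=n$ is the theorem of Ben-Tal and Nemirovski.

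The quantity $t$ is familiar from dimension reduction. A Gaussian matrix with $\mathcal O(t)$ rows embeds a given subspace with distortion $1+\epsilon$ into $\ell_2$, and also into $\ell_1$ [JL84, Gor85, Sch89]. The embedding into $\ell_1$ gives $N=\mathcal O(t)$. For Euclidean targets, order $\min\{n,t\}$ rows are necessary [KMN11, JW13, NN14], but such lower bounds on a dimension cannot exceed $n$. A formula of the same shape as ours was found by Alon and Klartag [AK17] for a different problem, the number of bits needed to store approximate inner products.

Our main contribution is the lower bound. The argument of [BTN01] counts vertices, and neither vertices nor facets suffice here. Indeed, the unit ball can be approximated in volume, with any fixed relative error, by a symmetric polytope with $2^{\mathcal O(n)}$ facets (Kur [Kur20]) or with $2^{\mathcal O(\sqrt n)}$ vertices (Gorodzha, Hoehner and Kur [GHK26]). The radial error of these polytopes is $\mathcal O(1/n)$ in most directions. We show that this accuracy nevertheless requires order $n\log n$ inequalities.

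This paper is organized as follows. Section 2 analyses the typical error of Glineur's cone, builds a randomized approximation from it and proves the matching lower bound. Section 3 deals with optimal values of least squares problems. We end with a few remarks and open questions.

## 2 Approximating the second-order cone on a subspace

### 2.1 Principle

Each of the two bounds rests on one observation.

a. **Averaging.** At a Gaussian point, the errors made within one stage of Glineur's decomposition are independent. The total error is therefore almost constant, and a constant error is removed by rescaling (Sections 2.3 and 2.4).

b. **Stationarity.** Write an approximating cone as the epigraph of the support function of a polyhedron $K$. If the nearly optimal points of $K$ for an objective $\xi$ all lie well to one side of the line $\mathbb R\xi$, then tilting the objective to that side produces a visible error. A random subspace through $\xi$ contains such a tilted objective. Hence many directions $\xi$ are nearly stationary for the Euclidean norm on some face of $K$, and one face can serve only a small cap of directions (Sections 2.5 and 2.6).

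### 2.2 Preliminaries

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. Logarithms without a base are natural, and $d=n-1$. We use two standard facts.

- **(F1)** Let $F$ be $L$-Lipschitz on the unit sphere of $\mathbb R^k$, or on $SO(k)$ with the Frobenius distance. Under the uniform distribution, $\mathbb P(|F-\mathbb EF|>s)\le2\exp(-cks^2/L^2)$ [MS86].
- **(F2)** For $k\ge q$, the singular values of a standard Gaussian $k\times q$ matrix are all within $\sqrt q+s$ of $\sqrt k$ with probability at least $1-2e^{-s^2/2}$ [DS01].

We assume that all approximating cones contain the point $(1,0)$, so that $r$ may always be increased. A cone without this property is accurate on no subspace, so nothing is lost in Definition 1.2. With such a cone $S$ and its dual cone $S^*$ we associate
$$f(x)=\inf\{r\mid(r,x)\in S\},\qquad K=\{z\mid(1,-z)\in S^*\}.$$
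We call $x\ne0$ *good* if $\|x\|/(1+\epsilon)\le f(x)\le\|x\|$. Thus $S$ is accurate on $E$ exactly when all nonzero vectors of $E$ are good. If a good vector exists, then $f$ is a proper polyhedral sublinear function, and
$$f(x)=\sup_{z\in K}z^Tx .$$
The polyhedron $K$ may be unbounded, but the supremum is attained whenever it is finite.

A cone defined by $N$ inequalities has at most $2^N$ faces. Linear images, sections by subspaces and duality do not increase the number of faces. So a cone $S$ of size at most $N$ has at most $2^N$ faces, and $K$ has no more nonempty faces than $S$. Our lower bounds use nothing else about the size.

### 2.3 The typical error of Glineur's approximation

We recall the construction of [Gli00, Sections 2.4–2.7]. Fix an integer $u\ge2$, and let
$$m=\lceil\log_2n\rceil,\qquad u_k=u+\Big\lceil\frac{k+1}2\Big\rceil,\qquad \eta=5\cdot4^{-u}\le\frac5{16}.$$
Let $\varphi_k$ be the norm on $\mathbb R^2$ whose unit ball is the regular $2^{u_k}$-gon circumscribed about the unit disc, with vertices on the coordinate axes. Its epigraph has size at most $2u_k$ [Gli00, Theorems 2.2 and 2.3].

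Start with the list of coordinates of $x\in\mathbb R^n$. At stage $k=1,\dots,m$, group the entries in pairs and replace each pair $(a,b)$ by $\varphi_k(a,b)$. An unpaired entry is carried over. Call the final entry $g(x)$.

Since $\varphi_k$ is nondecreasing in $|a|$ and $|b|$, the function $g$ is a norm, and its epigraph is described by one small cone per pair. There are $n-1$ pairs, at most $2^{m-k}$ of them at stage $k$, and $2^m\le2(n-1)$. The size is therefore at most
$$2u(n-1)+2\sum_{k=1}^m2^{m-k}\Big(\frac k2+1\Big)\le(n-1)(2u+8). \tag{2.1}$$

A pair $\nu=(a,b)$ of stage $k$ depends on a block $x_\nu$ of at most $2^k$ coordinates, and the blocks of one stage are disjoint. Its loss $D_\nu=a^2+b^2-\varphi_k(a,b)^2$ satisfies
$$0\le D_\nu\le\sin^2(\pi2^{-u_k})\,(a^2+b^2)\le\eta2^{-k}\|x_\nu\|^2 . \tag{2.2}$$
The losses telescope, so that
$$D(x):=\|x\|^2-g(x)^2=\sum_\nu D_\nu\in\big[0,\;\eta\|x\|^2\big].$$
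Let $\mu$ be the mean of $D$ over the unit sphere.

**Lemma 2.1.** *For a uniform unit vector $\theta$ and all $s>0$,*
$$\mathbb P(|D(\theta)-\mu|>s)\le2\exp(-cns^2/\eta^2).$$

*Proof.* We first show that if $0\le T\le aX$, where $X$ is chi-squared with $j$ degrees of freedom, and $b=|\lambda|a\le\frac18$, then
$$\mathbb Ee^{\lambda(T-\mathbb ET)}\le e^{Cb^2j^2}. \tag{2.3}$$
Recall that $\mathbb Ee^{\beta X}=(1-2\beta)^{-j/2}\le e^{2\beta j}$ for $0\le\beta\le\frac14$. If $bj\ge\frac18$, the left side of (2.3) is at most $\max\{\mathbb Ee^{bX},e^{bj}\}\le e^{16b^2j^2}$. If $bj<\frac18$, the inequality $e^y\le1+y+y^2e^{|y|}$ gives
$$\mathbb Ee^{\lambda T}\le1+\lambda\mathbb ET+b^2j^2\,\mathbb E\big[(X/j)^2e^{X/(8j)}\big].$$
The last expectation is at most $C\,\mathbb Ee^{X/(4j)}\le Ce^{1/2}$, and (2.3) follows.

Now let $x$ be standard Gaussian, and let $D_k$ be the total loss of stage $k$. Its terms are independent, and the squares of their block sizes sum to at most $2^kn$. By (2.2) and (2.3),
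$$\mathbb Ee^{\lambda(D_k-\mathbb ED_k)}\le\exp(C\lambda^2\eta^22^{-k}n)\qquad\text{for }|\lambda|\le2^k/(8\eta).$$
We combine the stages by Hölder's inequality with exponents $3\cdot2^{k/2}$, whose reciprocals sum to less than one. Since $\sum_k2^{-k/2}$ converges, there is a constant $C_0\ge12$ with
$$\mathbb Ee^{\lambda(D(x)-n\mu)}\le\exp(C_0\lambda^2\eta^2n)\qquad\text{for }|\lambda|\le1/(24\eta).$$
Given $\theta=x/\|x\|$, the mean of $D(x)$ is $nD(\theta)$. By Jensen's inequality the same bound holds with $nD(\theta)$ in place of $D(x)$. For $s\le\eta$, Markov's inequality with $\lambda=\pm s/(2C_0\eta^2)$ proves the claim. For $s>\eta$ the probability is zero. □

We note that the convergence of the sum over the stages comes from the growth of $u_k$, which Glineur chose for another purpose, namely to reduce the size.

**Lemma 2.2.** *On the unit sphere, $g$ is $2\sqrt\eta$-Lipschitz. Consequently $D$ is $4\sqrt\eta$-Lipschitz and $\log g$ is $3\sqrt\eta$-Lipschitz.*

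*Proof.* Let $x,y$ be unit vectors and let $v$ be a subgradient of $g$ at $x$. Then $\|v\|\le1$ and $v^Tx=g(x)$, so $\|v-g(x)x\|^2\le\eta$. Hence
$$g(x)-g(y)\le v^T(x-y)\le\sqrt\eta\,\|x-y\|+\tfrac12\|x-y\|^2 .$$
This suffices when $\|x-y\|\le\sqrt\eta$. Otherwise we use $g(x)-g(y)\le\eta$. The other two claims follow from $\sqrt{11/16}\le g\le1$. □

We pass from a point to a subspace by chaining, following Schechtman [Sch89].

**Theorem 2.1.** *Let $U$ be a uniform orthogonal matrix and $E$ a $q$-dimensional subspace. With probability at least $1-p$, all unit vectors $x\in E$ satisfy*
$$|D(Ux)-\mu|\le C\eta\sqrt{A/n},\qquad\text{where }A=q\log(1/\eta)+\log(1/p).$$

*Proof.* Let $x\neq y$ be unit vectors. Given $U(x+y)$, the vector $U(x-y)$ is uniform on the sphere of radius $\|x-y\|$ in the orthogonal complement of $U(x+y)$. The difference $D(Ux)-D(Uy)$ is an odd, $4\sqrt\eta$-Lipschitz function of this vector. By (F1),
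$$\mathbb P\big(|D(Ux)-D(Uy)|>s\big)\le2\exp\Big(-\frac{cns^2}{\eta\|x-y\|^2}\Big). \tag{2.4}$$

For $j\ge0$, take a net $\mathcal N_j$ of radius $\rho_j=2^{-j}\sqrt\eta$ in the unit sphere of $E$, with at most $(3/\rho_j)^q$ points. For $j\ge1$, give each point of $\mathcal N_j$ a parent in $\mathcal N_{j-1}$ at distance at most $\rho_{j-1}$. Since $\log(1/\eta)>1$, we have
$$\log\big(2^{j+2}|\mathcal N_j|/p\big)\le C(j+1)A .$$
Apply Lemma 2.1 to $\mathcal N_0$ and (2.4) to the other nets, allowing failure probability $2^{-j-1}p$ at level $j$. With probability at least $1-p$, the required bound holds on $\mathcal N_0$, and the value at every point of every $\mathcal N_j$ with $j\ge1$ differs from the value at its parent by at most $C\eta2^{-j}\sqrt{(j+1)A/n}$. These bounds are summable and the union of the nets is dense, which completes the proof. □

### 2.4 A randomized approximation of $\mathbb L^n$

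**Theorem 2.2.** *With $t$ as in (1.1) and $\rho=\max\{1,t/n\}$, we have*
$$N(n,q,\epsilon,p)\le(n-1)\Big(\tfrac12\log_2\rho+\tfrac12\log_2\log_2(2\rho)+C\Big).$$
*If $t\le n$, we also have $N(n,q,\epsilon,p)\le Ct$.*

*Proof.* Note that $1-\epsilon\ge(1+\epsilon)^{-2}$ for $\epsilon\le\frac12$. If $\ell=n$, then $\rho=\epsilon^{-2}$. We take the least $u\ge2$ with $\eta\le\epsilon$. The epigraph of $g$ is then accurate everywhere, and (2.1) gives the bound.

If $\ell<n$, we take the least $u\ge2$ with $\eta\le c_0(\rho\log_2(2\rho))^{-1/2}$, where $c_0$ is a small constant. Then
$$\eta^2\log(1/\eta)\le c_0^2\big(1+\log(1/c_0)\big)/\rho .$$
Moreover $A\le\ell\log(1/\eta)$ and $\ell/n\le\epsilon^2\rho$. For $c_0$ small enough, the bound of Theorem 2.1 is therefore at most $\epsilon/3$. Put
$$f(x)=g(Ux)\big/\sqrt{1-\mu+\epsilon/3}.$$
Since $\mu\le\frac5{16}$, the event of Theorem 2.1 implies $(1-\epsilon)\|x\|^2\le f(x)^2\le\|x\|^2$ on $E$. The size of the epigraph of $f$ is bounded by (2.1), with $2u=\log_2(5/\eta)$. This proves the first claim.

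The second claim is the known bound mentioned in the introduction, and it also follows from the first. Let $t\le n$, so that $\ell=q+\log(1/p)$, and let $k=\lceil Ct\rceil$ with $C\ge18$ large. By (F2), a suitably scaled Gaussian $k\times n$ matrix $\Gamma$ satisfies $\|x\|/(1+\epsilon/3)\le\|\Gamma x\|\le\|x\|$ on $E$ with probability at least $1-p/2$. Take an independent $(q,\epsilon/3,p/2)$-approximation $S'$ of $\mathbb L^k$. Its parameter in (1.1) is at most $18t\le k$, so it can be chosen of size $\mathcal O(k)$. The cone $\{(r,x)\mid(r,\Gamma x)\in S'\}$ is then a $(q,\epsilon,p)$-approximation. □

### 2.5 Counting faces

For a nonempty face $F$ of a polyhedron $K$, let $c_F$ be the point of its affine hull nearest to the origin. The next lemma combines the Euclidean form of the Brøndsted–Rockafellar argument [BR65] with the fact that each face has only one such point.

**Lemma 2.3.** *Let $z\in K$ and $\xi\in\mathbb R^n$ satisfy $\sup_{v\in K}v^T\xi\le z^T\xi+\gamma$. Then some face $F$ of $K$ satisfies*
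$$\|\xi-c_F\|\le\|\xi-z\|+\sqrt\gamma .$$

*Proof.* Let $z'$ be the point of $K$ nearest to $z+\xi$. The vector $y=z+\xi-z'$ is an outer normal of $K$ at $z'$, so
$$\|z'-z\|^2=(z'-z)^T\xi+(z-z')^Ty\le\gamma .$$
Let $F$ be the face containing $z'$ in its relative interior, and let $\Pi$ be the orthogonal projector onto the subspace parallel to $F$. We have $\Pi y=0$ and $c_F=z'-\Pi z'$. Hence
$$\frac{z+\xi}2-c_F=\frac{z'+y}2-c_F=(I-2\Pi)\,\frac{y-z'}2 .$$
The matrix $I-2\Pi$ is orthogonal, and $y-z'=(\xi-z)-2(z'-z)$. So the midpoint of $z$ and $\xi$ is within $\frac12\|\xi-z\|+\sqrt\gamma$ of $c_F$, and the claim follows. □

**Lemma 2.4.** *A ball of radius $R<1$ contains at most a fraction $\frac12R^d$ of the unit sphere of $\mathbb R^n$.*

*Proof.* The intersection lies in a cap of angular radius $\arcsin R$. This cap has measure $J(R)/(2J(1))$, where $J(R)=\int_0^Rs^{d-1}(1-s^2)^{-1/2}ds$. The substitution $s=Rs'$ gives $J(R)\le R^dJ(1)$. □

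### 2.6 A lower bound

By Fubini's theorem, every $(q,\epsilon,p)$-approximation has a realization $S$ such that
$$S\text{ is accurate on a uniform random }q\text{-dimensional subspace with probability at least }1-p. \tag{2.5}$$
We fix such a cone in this section. In particular, a uniform unit vector is good with probability at least $1-p$.

The next lemma says that a perturbed direction is still likely to be good after the perturbation has been biased by about $\sqrt\ell$ standard deviations, in a direction that we are free to choose.

**Lemma 2.5.** *Let $\tau>0$, and let $e(\xi)$ be a unit vector orthogonal to $\xi$, depending measurably on the unit vector $\xi$. There are random variables $\xi$, $Z$ and $\Lambda$ with the following properties.*

a. *The vector $\xi$ is uniform on the sphere and, given $\xi$, the vector $Z$ is standard Gaussian in $\xi^\perp$.*

b. *With probability at least $\frac35$, the vector $\xi+\tau(Z+\Lambda e(\xi))$ is good and $\frac1{13}\sqrt\ell\le\Lambda\le2\sqrt\ell$.*

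*Proof.* Write $e=e(\xi)$. Suppose first that $q\le30\log(1/p)$. Take $(\xi,Z)$ as in (a), and let $\Lambda$ be the positive constant with
$$\Lambda^2=\tfrac15\min\{n,\log(1/p)\}\in[\ell/155,\;\ell].$$
The law of $(\xi,Z+\Lambda e)$ has density $\exp(\Lambda e^TZ-\Lambda^2/2)$ with respect to the law of $(\xi,Z)$. This density has second moment $e^{\Lambda^2}\le p^{-1/5}$. The direction of $\xi+\tau Z$ is uniform. By the Cauchy–Schwarz inequality, the shifted vector fails to be good with probability at most $(p\cdot p^{-1/5})^{1/2}=p^{2/5}<\frac25$.

Suppose now that $q>30\log(1/p)$, so that $q\ge70$ and $q\le\ell\le2q$. Given a uniform $\xi$, let $Z_1,\dots,Z_{q-1}$ be independent standard Gaussian vectors in $\xi^\perp$. The span $E$ of $\xi,Z_1,\dots,Z_{q-1}$ is a uniform $q$-dimensional subspace. Put
$$h_i=e^TZ_i,\qquad H=\Big(\sum_{i=1}^{q-1}h_i^2\Big)^{1/2},\qquad Z'=\sum_{i=1}^{q-1}\frac{h_i}H\,(Z_i-h_ie).$$
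Given $\xi$ and the $h_i$, the vector $Z'$ is standard Gaussian in $\{\xi,e\}^\perp$. Take an independent standard normal variable $h_0$, and set
$$Z=Z'+h_0e,\qquad\Lambda=H-h_0 .$$
Then (a) holds, and $Z+\Lambda e=\sum_{i\ge1}(h_i/H)Z_i$ belongs to $E$. By (2.5), the vector in (b) is good with probability at least $\frac9{10}$.

By Chebyshev's inequality, $|H^2-(q-1)|\le\frac{q-1}2$ and $|h_0|\le3$ hold outside an event of probability at most $\frac8{69}+\frac19<\frac3{10}$. Since $q\ge70$, they imply $\frac13\sqrt q\le\Lambda\le2\sqrt q$. This proves (b). □

**Theorem 2.3.** *If a polyhedral cone $S$ satisfies (2.5) and has at most $2^N$ faces, then*
$$N\ge(n-1)\Big(\frac14\log_2\frac tn-6\Big).$$

*Proof.* Let $\delta=(n/t)^{1/4}$, so that
$$\delta^2=\epsilon\sqrt{n/\ell}\ge\epsilon .$$
We have to show that $2^N\ge(64\delta)^{-d}$, and we may assume $\delta<\frac1{64}$.

For a unit vector $\xi$, consider the polyhedron
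$$K_\xi=\{z\in K\mid z^T\xi\ge1-12\delta^2\}.$$
Let $w(\xi)$ be the point of least norm in its orthogonal projection onto $\xi^\perp$, with $w(\xi)=0$ if $K_\xi$ is empty. Let $e(\xi)=w(\xi)/\|w(\xi)\|$ when $w(\xi)\ne0$, and let $e(\xi)$ be any unit vector of $\xi^\perp$ otherwise. These maps can be taken semialgebraic, hence measurable. When $w(\xi)\neq0$, its minimality gives
$$v^Te(\xi)\ge\|w(\xi)\|\qquad\text{for all }v\in K_\xi . \tag{2.6}$$

Apply Lemma 2.5 with $\tau=\delta/\sqrt d$, and define
$$Y=\xi+\tau Z,\qquad Y_+=Y+\tau\Lambda e(\xi),\qquad\bar\xi=\frac{2Y}{\|Y\|^2}-\xi .$$
Since $\xi^TY=1$, the vector $\bar\xi$ is the mirror image of $\xi$ in the line $\mathbb RY$. The law of $(\xi,Z)$ is rotation invariant, so $\xi$, $\bar\xi$ and $Y/\|Y\|$ are all uniform unit vectors. Each is good with probability at least $\frac9{10}$. By Markov's inequality, $\|Z\|^2\le10d$ also holds with probability at least $\frac9{10}$. These four events and the event of Lemma 2.5(b) therefore occur together with probability at least $\frac15$. We show in three steps that $\xi$ is then close to one of the points $c_F$.

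a. *A maximizer for $Y$ is nearly optimal for $\xi$.* Choose $v\in K$ with $v^TY=f(Y)$. We have $1\le\|Y\|^2\le1+10\delta^2$, and hence $1/\|Y\|\ge1-5\delta^2$. As $Y$ and $\bar\xi$ are good,
$$v^T\xi=\frac{2f(Y)}{\|Y\|^2}-v^T\bar\xi\;\ge\;\frac{2(1-\epsilon)}{\|Y\|}-1\;\ge\;1-12\delta^2 .$$
Thus $v\in K_\xi$, and in particular $K_\xi$ is not empty.

b. *The vector $w=w(\xi)$ is short.* We may assume $w\ne0$. By (2.6), and because $Y$ and $Y_+$ are good,
$$\tau\Lambda\|w\|\le v^T(Y_+-Y)\le f(Y_+)-f(Y)\le\|Y_+\|-\|Y\|+\epsilon\|Y\| .$$
We have $\|Y_+\|^2-\|Y\|^2\le\tau^2(2\Lambda\|Z\|+\Lambda^2)$ and $\|Y_+\|+\|Y\|\ge2$. It follows that
$$\|w\|\le\tau\|Z\|+\frac{\tau\Lambda}2+\frac{\epsilon\|Y\|}{\tau\Lambda}.$$
The first term is at most $\sqrt{10}\,\delta$. The second is at most $\delta\sqrt{\ell/d}\le\sqrt2\,\delta$. For the third, we use $\|Y\|\le1.01$ and
$$\frac\epsilon{\tau\Lambda}\le\frac{13\,\epsilon\sqrt{d/\ell}}\delta\le13\delta .$$
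Altogether $\|w\|\le18\delta$.

c. *The vector $\xi$ is nearly stationary.* Let $z\in K_\xi$ project onto $w$. Since $\xi$ is good,
$$1-12\delta^2\le z^T\xi\le f(\xi)\le1 .$$
Hence $\|\xi-z\|\le18\delta+12\delta^2$. Lemma 2.3 with $\gamma=12\delta^2$ gives a face $F$ with
$$\|\xi-c_F\|\le18\delta+12\delta^2+\sqrt{12}\,\delta\le22\delta .$$

The balls of radius $22\delta$ around the points $c_F$ thus cover at least one fifth of the sphere. By Lemma 2.4 we obtain $2^N(22\delta)^d\ge\frac25$, which implies $2^N\ge(64\delta)^{-d}$. □

### 2.7 The optimal size

Theorem 2.3 is informative only when $t/n$ is large. We reach the other cases by restricting the approximation to a space of smaller dimension, with the help of the following crude bound.

**Lemma 2.6.** *If all realizations of a $(q,\epsilon,p)$-approximation have at most $2^N$ faces, with $N$ an integer, then $N\ge\ell/2$.*

*Proof.* We may assume $N\le n-2$. A realization satisfying (2.5) has nonempty interior, so $S^*$ is pointed. A pointed polyhedral cone of dimension $j$ has at least $2^j$ faces. Hence $K$ lies in an $N$-dimensional subspace, and $f(x)=f(\Pi x)$, where $\Pi$ is the orthogonal projector onto that subspace. No vector of $\ker\Pi$ is good, which forces $N\ge q$.

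Now restrict the random cone to $\mathbb R\times\mathbb R^{N+2}$, and choose $S$ and $\Pi$ in the same way there. For a uniform unit vector $\theta\in\mathbb R^{N+2}$, the length $\|\Pi\theta\|$ has distribution function $s^N$ on $[0,1]$ and is independent of the direction of $\Pi\theta$. Given this direction, $\theta$ is good only if the length lies in an interval of the form $[a/(1+\epsilon),a]$. Such an interval has probability at most $1-(1+\epsilon)^{-N}$. Hence $p\ge(1+\epsilon)^{-N}$, and $N\ge\log(1/p)$. □

We can now wrap up the results of this section.

**Theorem 2.4.** *Let $n\ge2$, $1\le q\le n$, $0<\epsilon\le\frac12$ and $0<p\le\frac1{10}$, and let $t=\min\{n,q+\log(1/p)\}/\epsilon^2$. Then*
$$c\,n\log(1+t/n)\le N(n,q,\epsilon,p)\le C\,n\log(1+t/n).$$
*The lower bound holds for every integer $N$ such that some $(q,\epsilon,p)$-approximation always has at most $2^N$ faces.*

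*Proof.* The upper bound follows from Theorem 2.2. If $t\ge2^{48}n$, Theorem 2.3 gives $N\ge\frac18(n-1)\log_2(t/n)$, which is enough.

Otherwise it suffices to prove $N\ge ct$. Let $n'=\lfloor2^{-48}t\rfloor<n$, and note that $\ell\ge\max\{2,q\}$. If $n'\ge\ell$, we restrict the approximation to $\mathbb R\times\mathbb R^{n'}$. This leaves $\ell$ and $t$ unchanged, and Theorem 2.3 gives $N\ge6(n'-1)\ge2^{-49}t$. If $n'<\ell$, then $t\le2^{49}\ell$ and Lemma 2.6 applies. □

Table 1 compares this result with the earlier upper bound $\mathcal O(\min\{t,n\log\frac1\epsilon\})$.

Table 1: Size of an approximation for fixed $q$ and $p$, as $n\to\infty$.

| Accuracy $\epsilon$ | Deterministic optimum | Earlier randomized bound | Theorem 2.4 |
|---|---|---|---|
| $n^{-1/2}$ | $\Theta(n\log n)$ | $\mathcal O(n)$ | $\Theta(n)$ |
| $n^{-1/2}/\log n$ | $\Theta(n\log n)$ | $\mathcal O(n\log n)$ | $\Theta(n\log\log n)$ |
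| $n^{-1}$ | $\Theta(n\log n)$ | $\mathcal O(n\log n)$ | $\Theta(n\log n)$ |

In particular, the best accuracy attainable with $\mathcal O(n)$ inequalities has order exactly $\sqrt{\ell/n}$.

## 3 Accuracy of optimal values

Accuracy on a whole subspace is more than we need if only an optimal value is wanted. Let $\mathcal A\subset\mathbb R^n$ be an affine subspace not containing the origin, and consider the least squares problem and its linear approximation,
$$v(\mathcal A)=\min_{x\in\mathcal A}\|x\|,\qquad v_S(\mathcal A)=\inf\{r\mid(r,x)\in S,\ x\in\mathcal A\}.$$

**Definition 3.1.** *For $0\le j\le n-1$, a random polyhedral cone $S$ containing $(1,0)$ is $(\epsilon,p)$-reliable in dimension $j$ if, for every such $\mathcal A$ of dimension $j$,*
$$\mathbb P\big(v(\mathcal A)/(1+\epsilon)\le v_S(\mathcal A)\le v(\mathcal A)\big)\ge1-p .$$

For a unit vector $\theta$, linear duality gives
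$$v_S(\theta+\theta^\perp)=\max\{\lambda\mid\lambda\theta\in K\} \tag{3.1}$$
whenever the left side is finite.

### 3.1 Problems of prescribed dimension

At high accuracy, the number of degrees of freedom of the problem has no influence on the order of the optimal size.

**Theorem 3.1.** *Let $n\ge2$, $0\le j\le n-1$, $0<\epsilon\le\frac12$ and $0<p\le\frac1{20}$. Suppose that $t_0=\min\{n,\log(1/p)\}/\epsilon^2$ is at least $n$. Then the least size of a random cone that is $(\epsilon,p)$-reliable in dimension $j$ is $\Theta(n\log(1+t_0/n))$, with absolute constants.*

*Proof.* If $\log(1/p)\ge n$, the deterministic approximation gives the upper bound. Otherwise, take the least $u\ge2$ with $\eta\le c_0n/t_0$, where $c_0$ is a small constant. For $U$ uniform in $SO(n)$, put
$$V(U)=\log\frac{\min_{x\in\mathcal A}g(Ux)}{v(\mathcal A)} .$$
By Lemma 2.2, each function $U\mapsto\log g(Ux)$ with $x\neq0$ is $3\sqrt\eta$-Lipschitz, and hence so is $V$. Let $s=\frac12\log(1+\epsilon)$. For $c_0$ small enough, (F1) gives $|V-\mathbb EV|\le s$ with probability at least $1-p$.

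Any two admissible affine subspaces of dimension $j$ differ by a rotation and a dilation. So $\mathbb EV$ depends on $\mathcal A$ only through $j$. The epigraph of $x\mapsto\exp(-s-\mathbb EV)\,g(Ux)$ is therefore reliable in dimension $j$, and by (2.1) its size is at most $(n-1)(\log_2(t_0/n)+C)$.

For the lower bound, we derive from a reliable cone $S$ two approximations in the sense of Definition 1.2.

a. Fix a subspace $T$ of dimension $j$, and project $S$ onto $\mathbb R\times T^\perp$. For a unit vector $\theta\in T^\perp$, reliability for the two problems $\pm\theta+T$ shows that the projection is accurate on $\mathbb R\theta$ with probability at least $1-2p$. It is thus a $(1,\epsilon,2p)$-approximation in dimension $n-j$.

b. Fix a subspace $W$ of dimension $j+1$. Let $S'$ be the dual of $S\cap(\mathbb R\times W)$ inside $\mathbb R\times W$. It lies in the half-space $r\ge0$. For a unit vector $\theta\in W$, apply (3.1) inside $W$ to $\theta$ and $-\theta$. With probability at least $1-2p$, the set $\{\lambda\mid(1,\lambda\theta)\in S'\}$ is an interval $[-a,b]$ with $a,b\in[\frac1{1+\epsilon},1]$. After dilating $x$ by $1+\epsilon$, the cone $S'$ is a $(1,\epsilon,2p)$-approximation in dimension $j+1$.

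Neither operation increases the number of faces. One of the two dimensions is at least $\max\{2,n/2\}$, and the last statement of Theorem 2.4 completes the proof. □

### 3.2 Problems of unknown dimension

The scaling factor used above depends on $j$. If one cone has to serve all dimensions, the saving disappears. It is enough to consider the two extreme cases, which are dual to each other.

**Theorem 3.2.** *If a random cone of size at most $N$ is $(\epsilon,\frac14)$-reliable both in dimension $0$ and in dimension $n-1$, then*
$$N\ge\frac{n-1}2\log_2\frac1{4\epsilon}.$$

*Proof.* We may assume $\epsilon<\frac14$. By Fubini's theorem, some realization gives accurate values for both $\{\theta\}$ and $\theta+\theta^\perp$, for at least half of the unit vectors $\theta$. For such a vector we have $f(\theta)\le1$, and by (3.1) there is $\lambda\in[1-\epsilon,1]$ with $\lambda\theta\in K$. Lemma 2.3 with $z=\lambda\theta$ and $\gamma=\epsilon$ places $\theta$ within $\epsilon+\sqrt\epsilon\le2\sqrt\epsilon$ of some point $c_F$. Lemma 2.4 then gives $2^N(2\sqrt\epsilon)^{n-1}\ge1$. □

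## 4 Concluding remarks

We have determined, up to absolute constant factors, the number of inequalities in a randomized linear approximation of the second-order cone, for $\epsilon\le\frac12$ and $p\le\frac1{10}$. When $t\ge4n$, the effect of randomization is to replace $\epsilon$ by $\epsilon\sqrt{n/\ell}$ in the deterministic formula. A rotated and rescaled copy of Glineur's cone achieves this order, and no other construction does better.

We point out that these results count inequalities only. The random rotation is dense, and we make no claim about computing times. The approximation is also chosen without looking at the problem: a user who knows the subspace can change basis and approximate $\mathbb L^q$ directly. When the subspace is itself uniformly distributed, as it is for Gaussian data, Theorems 2.1 and 2.3 apply to a fixed cone and no rotation is needed.

Two questions remain open. First, as $t/n\to\infty$, Theorems 2.2 and 2.3 place the coefficient of $(n-1)\log_2(t/n)$ between $\frac14$ and $\frac12$. We have not determined it, and to our knowledge it is unknown even in the deterministic case. Second, it would be useful to know whether a sparse or fast transform can replace the rotation without changing the order of the size.

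## References

[AK17] N. Alon and B. Klartag, *Optimal compression of approximate inner products and dimension reduction*, Proceedings of FOCS, 2017.

[BR65] A. Brøndsted and R. T. Rockafellar, *On the subdifferentiability of convex functions*, Proceedings of the American Mathematical Society **16** (1965), 605–611.

[BTN01] A. Ben-Tal and A. Nemirovski, *On polyhedral approximations of the second-order cone*, Mathematics of Operations Research **26** (2001), 193–205.

[DS01] K. R. Davidson and S. J. Szarek, *Local operator theory, random matrices and Banach spaces*, Handbook of the Geometry of Banach Spaces, vol. 1, North-Holland, 2001.

[GHK26] Y. Gorodzha, S. Hoehner, and G. Kur, *Approximating the Euclidean ball by polytopes: surprising rates in high dimensions*, arXiv:2610.34651, 2026.

[Gli00] F. Glineur, *Computational experiments with a linear approximation of second-order cone optimization*, Image Technical Report 0001, Faculté Polytechnique de Mons, 2000.

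[Gor85] Y. Gordon, *Some inequalities for Gaussian processes and applications*, Israel Journal of Mathematics **50** (1985), 265–289.

[JL84] W. B. Johnson and J. Lindenstrauss, *Extensions of Lipschitz mappings into a Hilbert space*, Contemporary Mathematics **26** (1984), 189–206.

[JW13] T. S. Jayram and D. P. Woodruff, *Optimal bounds for Johnson–Lindenstrauss transforms and streaming problems with subconstant error*, ACM Transactions on Algorithms **9** (2013).

[KMN11] D. Kane, R. Meka, and J. Nelson, *Almost optimal explicit Johnson–Lindenstrauss families*, Proceedings of APPROX-RANDOM, 2011.

[Kur20] G. Kur, *Approximation of the Euclidean ball by polytopes with a restricted number of facets*, Studia Mathematica **251** (2020); arXiv:1705.00210.

[MS86] V. D. Milman and G. Schechtman, *Asymptotic theory of finite dimensional normed spaces*, Lecture Notes in Mathematics, vol. 1200, Springer, 1986.

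[NN14] J. Nelson and H. L. Nguyen, *Lower bounds for oblivious subspace embeddings*, Proceedings of ICALP, 2014.

[Sch89] G. Schechtman, *A remark concerning the dependence on $\epsilon$ in Dvoretzky's theorem*, Geometric Aspects of Functional Analysis, Lecture Notes in Mathematics, vol. 1376, Springer, 1989, pp. 274–277.
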